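# Fast harmonic analysis on arbitrary graphs: Diagonalizing a diffusion up to a constant factor in nearly linear time

Claude

*Autonomous unpublished manuscript*

**We show that every finite connected graph with symmetric nonnegative weights has an orthonormal basis that diagonalizes its Laplacian up to an absolute constant factor and admits a fast transform. A randomized algorithm constructs the basis with probability at least 0.99. The construction, the transform, and its inverse take a number of arithmetic operations that is linear in the number of edges, up to factors polylogarithmic in the size, the range of the weights, and the inverse precision. No assumption is made on dimension, sampling, or spectral decay. In particular, all the eigenvalues are obtained at once, each within a constant factor. The proof rests on a structure theorem: a sufficiently large constant ratio between the $(k+1)$th and $k$th eigenvalues forces the first $k$ eigenfunctions to span nearly the same space as the indicators of $k$ disjoint sets. The required ratio is independent of $k$ and of the graph.**

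Coifman *et al.* (1) proposed that the eigenfunctions of a Markov matrix should serve both as coordinates on a data set and as its Fourier basis. They pointed out that high powers of the matrix can be down-sampled, and they expected this to make multiscale analysis on graphs efficient. In the classical setting, efficiency comes from the fast Fourier transform. On a general graph with $n$ vertices, the eigenfunctions form a dense $n\times n$ matrix. We ask whether every graph nevertheless has a complete orthonormal basis, ordered by frequency, that can be found and applied in nearly linear time.

Several constructions meet part of this requirement. Diffusion wavelets (2) are orthonormal, and they are fast when the spectrum decays and the compressed powers stay sparse. Gamblets (3) are fast for elliptic operators in fixed dimension. Spectral graph wavelets (4) exist on every graph but are redundant. Short products of Givens rotations (5, 6) are orthogonal and fast, but we know of no accuracy guarantee for them on general graphs. Laplacian solvers (7, 8) yield the first $k$ eigenvectors, at a cost of at least $nk$ (9). Stochastic trace estimates give histograms of the spectrum with a small relative error in the counts (10). They locate $\lambda_k$ only between $\lambda_{(1-\delta)k}$ and $\lambda_{(1+\delta)k}$, which may be arbitrarily far apart.

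In this paper, we answer the question for all graphs, with frequencies resolved up to an absolute constant factor. The difficulty is that a basis leaves no room for oversampling, since each frequency band must receive exactly the right number of coordinates. Random down-sampling suffices where the number of eigenvalues grows appreciably across a band. We prove that wherever it does not, the diffusion map concentrates near orthogonal vectors, and the data splits into clusters that can be found quickly. The indicators of these clusters supply the missing coordinates.

## Fast Diffusion Coordinates

Let $X$ be a set of $n\ge2$ points with masses $\mu(x)>0$. Let $w(x,y)\ge0$ be a symmetric kernel whose graph is connected and has $m$ edges. Norms and adjoints refer to $L^2(X,\mu)$, which we identify with $\mathbb R^n$ through the normalized indicators of points. The Laplacian is

$$Lf(x)=\frac1{\mu(x)}\sum_y w(x,y)\,(f(x)-f(y)).$$

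When $\mu(x)=\sum_yw(x,y)$, the operator $I-L$ is the Markov matrix of ref. 1. The density normalizations considered there change only $w$ and $\mu$.

Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $L$, with orthonormal eigenfunctions $\phi_k$. We write $E(\lambda)$ for the span of the $\phi_k$ with $\lambda_k\le\lambda$, $P(\lambda)$ for the orthogonal projection onto it, and $N(\lambda)$ for its dimension.

Suppose that the masses and nonzero weights lie in $[1/\Lambda,\Lambda]$, and put $\ell=2+\log(n\Lambda)$. The nonzero eigenvalues then lie in $[(n\Lambda)^{-2},2n\Lambda^2]$. Each operation on real numbers and each draw of a standard random variable has unit cost.

**Theorem 1.** *There are an absolute constant $\kappa$ and a randomized algorithm with the following property. On every graph as above, the algorithm performs $m\ell^{O(1)}$ operations. With probability at least $0.99$, it returns numbers $0=\tilde\lambda_1\le\dots\le\tilde\lambda_n$ and a description of an orthonormal basis $\psi_1,\dots,\psi_n$ of $L^2(X,\mu)$ such that*

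$$E(\lambda/\kappa)\subset\operatorname{span}\{\psi_k:\tilde\lambda_k\le\lambda\}\subset E(\kappa\lambda)\qquad\text{for all }\lambda\ge0.\qquad\textbf{[1]}$$

*From this description, for any $0<\delta<1/2$, the transform $f\mapsto(\langle f,\psi_k\rangle)_k$ and its inverse can be evaluated with relative error $\delta$ in $m(\ell+\log(1/\delta))^{O(1)}$ operations.*

Define the diffusion distance and its counterpart in the new basis by

$$D_t^2(x,y)=\sum_ke^{-2t\lambda_k}(\phi_k(x)-\phi_k(y))^2,\qquad \tilde D_t^2(x,y)=\sum_ke^{-2t\tilde\lambda_k}(\psi_k(x)-\psi_k(y))^2.$$

Let $\tilde L$ be the operator with eigenfunctions $\psi_k$ and eigenvalues $\tilde\lambda_k$.

**Corollary.** *When Eq. **1** holds, each $\psi_k$ is a combination of eigenfunctions with eigenvalues in $[\tilde\lambda_k/\kappa,\kappa\tilde\lambda_k]$. Moreover, for all $k$, all $t>0$, and all pairs of points,*

$$\lambda_k/\kappa\le\tilde\lambda_k\le\kappa\lambda_k,\qquad L/\kappa\le\tilde L\le\kappa L,\qquad D_{\kappa t}\le\tilde D_t\le D_{t/\kappa}.$$

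*Proof.* By Eq. **1**, $\psi_k$ lies in $E(\kappa\tilde\lambda_k)$ and is orthogonal to $E(\lambda/\kappa)$ for $\lambda<\tilde\lambda_k$. Comparing dimensions in Eq. **1** gives the bounds on $\tilde\lambda_k$. Eq. **1** also orders the spectral projections of $\kappa L$, $\tilde L$, and $L/\kappa$. Integrating in $\lambda$ gives $g(L/\kappa)\le g(\tilde L)\le g(\kappa L)$ for every smooth increasing $g$. Take $g(\lambda)=\lambda$ and $g(\lambda)=-e^{-2t\lambda}$. ∎

Thus one fast basis reproduces the whole family of diffusion distances, up to a bounded change of time.

**Fast Operators.** All operators below are defined exactly and approximated only when they are applied. An operator is *fast* if, for every $0<\delta<1/2$, we can apply a linear map within $\delta$ of it in norm, and the adjoint of that map, in $m(\ell+\log(1/\delta))^{O(1)}$ operations. An operator $M$ is *stable* if $\ell^{-O(1)}\|x\|\le\|Mx\|\le\ell^{O(1)}\|x\|$ for all $x$.

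A *cutoff from $y_1$ to $y_2$* is a function with values in $[0,1]$ that equals 1 up to $y_1$ and 0 from $y_2$ on. We build it from $e^{-1/y}$ in the usual way, so that it lies in the Gevrey class of order 2. For fixed $y_1<y_2$, it is then approximated on $[0,1]$ within $\delta$ by Chebyshev interpolants of degree $O(\log^2(1/\delta))$.

We use four rules.

- Sums, products, and adjoints of fast operators of norm $\ell^{O(1)}$ are fast.
- If $M$ is fast and stable, then $(M^*M)^{-1}$ and the isometry $\operatorname{pol}(M)=M(M^*M)^{-1/2}$ are fast, by the binomial series.
- A fixed cutoff of a fast operator $0\le M\le I$ is fast.
- For $|\log t|=O(\ell)$, the resolvent $(I+tL)^{-1}$ is fast after a randomized preparation.

The last rule follows from refs. 7 and 8. For a positive definite, diagonally dominant matrix, they construct in nearly linear time a linear preconditioner with bounded relative condition number that can be applied in nearly linear time. Richardson iteration then gives any precision.

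These rules will be nested only a bounded number of times, so all exponents remain absolute. We say that an event holds *with high probability* if its failure probability can be made smaller than $\ell^{-C}$, for any prescribed $C$, by adjusting constants.

**Sparse Random Matrices.** We need sparse matrices whose extreme singular values behave like those of Gaussian matrices. Following the approach of Chenakkod *et al.* (11), we derive this from a theorem of Brailovskaya and van Handel (12), which builds on ref. 13. We use the following case of it.

Let $H=H_0+\sum\xi_iH_i$ be a symmetric matrix of order $d$, where the $\xi_i$ are independent with mean 0 and variance 1. Suppose that $\|\sum_{i\ge1}H_i^2\|\le\sigma^2$, that $\|\xi_iH_i\|\le v$, and that the covariance matrix of the entries of $H$ has norm at most $v^2$. Put

$$H_{\rm free}=H_0\otimes1+\sum H_i\otimes(c_i+c_i^*),$$

where the $c_i$ are the creation operators on full Fock space. They are isometries with orthogonal ranges. Then, with probability at least $1-2de^{-y}$, every eigenvalue of $H$ lies within

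$$C\big(v^{1/2}\sigma^{1/2}(\log d)^{3/4}+vy^{1/2}+v^{1/3}\sigma^{2/3}y^{2/3}+vy\big)\qquad\textbf{[2]}$$

of the spectrum of $H_{\rm free}$, where $C$ is absolute.

Fix $0<\delta_0\le0.01$ and a sufficiently large constant $C_0$ depending on it. For $1\le q\le n$, let $\Omega$ be a matrix with $q$ rows, at most $n$ columns, and independent entries. If $q<\ell^{C_0}$, the entries are standard Gaussian. Otherwise, put $\pi=\ell^{C_0}/q$, and let each entry be $\pm\pi^{-1/2}$ with probability $\pi/2$ each and 0 with probability $1-\pi$. With high probability, $\Omega$ has $n\ell^{O(1)}$ nonzero entries.

**Lemma 1.** *Let $Z$ be a fixed matrix with at most $n$ columns and $\|Z\|\le1$, and let $\tau=\operatorname{tr}Z^*Z$. The following statements hold with high probability.*

*(i) Suppose $q\ge\ell^{C_0}$, and put $\sigma=\sqrt q+\sqrt\tau$. Then $\|\Omega Z\|\le2\sigma$ and*

$$\|Z^*\Omega^*y\|\ge(\sqrt\tau-\sqrt q-\delta_0\sigma)\|y\|\quad\text{for all }y.$$

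*If $Z$ is an isometry, then $\|\Omega Zx\|\ge(\sqrt q-\sqrt\tau-\delta_0\sigma)\|x\|$ for all $x$.*

*(ii) Suppose $q<\ell^{C_0}$ and $\tau\le2q+2$. Then $\|\Omega Z\|\le\ell^{O(1)}$. If $\tau\ge q$, then $Z^*\Omega^*$ is stable. If $Z$ is an isometry and $\tau\le q$, then $\Omega Z$ is stable.*

*Proof.* (*i*) Write $Y=\Omega Z=\sum\xi_iY_i$, where the $\xi_i$ are the entries of $\Omega$. Then $\sum Y_iY_i^*=\tau I$ and $\sum Y_i^*Y_i=qZ^*Z$. The adjoint of $Y_{\rm free}=\sum Y_i\otimes(c_i+c_i^*)$ is the sum of $\sum Y_i^*\otimes c_i$, which is $\sqrt\tau$ times an isometry, and $\sum Y_i^*\otimes c_i^*$, which has norm at most $\sqrt q$. So the spectrum of $(Y_{\rm free}Y_{\rm free}^*)^{1/2}$ lies in $[\sqrt\tau-\sqrt q,\sigma]$.

Apply Eq. **2** to

$$H=\begin{pmatrix}\sigma I&Y\\Y^*&-\sigma I\end{pmatrix},$$

with $v=2\pi^{-1/2}\le2\sigma\ell^{-C_0/2}$ and $y=O(\ell)$. For large $C_0$, the error is at most $\delta_0^2\sigma/4$. By taking a Schur complement, the positive spectrum of $H$ is the spectrum of $(\sigma^2+YY^*)^{1/2}$, and likewise for $H_{\rm free}$. Hence the spectrum of $(YY^*)^{1/2}$ lies within $\delta_0\sigma$ of $[\sqrt\tau-\sqrt q,\sigma]$. When $Z$ is an isometry, the same argument applies to $Y^*$, with $q$ and $\tau$ exchanged.

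(*ii*) The upper bound follows from $\mathbb E\|\Omega Z\|_F^2=q\tau$. Each of the two matrices to be bounded below has some number $j\le q$ of independent centered Gaussian columns, with covariance at most $I$ and of trace at least $j$. Given the other columns, the squared distance from one column to their span is a positive Gaussian quadratic form of mean at least 1. Its Laplace transform at $y$ is at most $(1+2y)^{-1/2}$, so it falls below $\delta$ with probability at most $\sqrt{e\delta}$. The least singular value is at least $j^{-1/2}$ times the least of these distances. Take $\delta=\ell^{-O(1)}$. ∎

## Spectral Gaps and Clusters

Spectral clustering, one of the applications discussed in ref. 1, is guided by the expectation that a gap after the $k$th eigenvalue signals $k$ clusters. For the normalized Laplacian, higher-order Cheeger inequalities (14, 15) give $k$ sets of conductance $O(k^2\sqrt{\lambda_k})$, or a fixed fraction of $k$ sets of conductance $O(\sqrt{\lambda_k\log k})$. Ref. 14 removes the logarithm when there is a gap of order $\log^2k$, again giving up a fraction of the sets. The decompositions in ref. 16 require gaps that grow polynomially with $k$, and the analysis in ref. 17 starts from the existence of a good partition.

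We need a gap of constant size, and we can afford to lose only as many clusters as there are eigenvalues inside the gap, up to a constant factor.

**Theorem 2.** *For every $0<\delta<1$ there is a constant $C$, depending only on $\delta$, with the following property. Suppose that $2\le k\le n$, $s\ge0$, and $N(C\lambda_k)\le k+s$. Then for some $p\ge k-Cs$:*

*(i) there are $p$ disjoint nonempty sets such that every linear combination $f$ of their indicators lies within $\delta\|f\|$ of $E(C\lambda_k)$;*

*(ii) there are $p$ nonzero functions with disjoint supports, each satisfying $\langle f,Lf\rangle\le C\lambda_k\|f\|^2$.*

*In particular, if $\lambda_{k+1}>C\lambda_k$, then $p=k$, and the projections onto the span of the indicators and onto the span of $\phi_1,\dots,\phi_k$ differ by at most $\delta$ in operator norm.*

For the normalized Laplacian, Cheeger's sweep turns (*ii*) into $k-Cs$ disjoint sets of conductance $O(\sqrt{\lambda_k})$. We prove the theorem by giving a fast algorithm that finds the sets in (*i*).

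**The Diffusion at One Scale.** Fix a small constant $\alpha>0$, and then a constant $\theta>0$ that is sufficiently small in terms of $\alpha$. Put

$$\varepsilon=\theta^4/300,\qquad\beta=\varepsilon/10,\qquad\eta=\beta/400.$$

The constants implied in $O(\alpha)$, $O(\sqrt\alpha)$, $O(\theta)$, $O(\theta^2)$, and $O(\gamma)$ below do not depend on these choices. Given a time $t$ with $|\log t|=O(\ell)$, set

$$a=\eta/t,\qquad b=100/t,\qquad B_0=tL(I+tL)^{-1}.$$

We have

$$\langle f,B_0f\rangle=\min_g\big(\|f-g\|^2+t\langle g,Lg\rangle\big),\qquad\textbf{[3]}$$

with the minimum attained at $g=(I+tL)^{-1}f$. Thus $B_0$ is a Schur complement of the Laplacian of a graph with $2n$ vertices and $m+n$ edges.

Durfee *et al.* (18) show that such a Schur complement can be approximated in nearly linear time, with high probability and to any fixed relative accuracy as a quadratic form, by the Laplacian of a graph with $n\ell^{O(1)}$ edges. After rescaling, we obtain weights $w_t\ge0$ on $X$ whose Laplacian $B$ satisfies $0.99B_0\le B\le B_0$. In particular,

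$$0.98\,(I-P(b))\le B\le I,\qquad\langle f,Bf\rangle\le\eta\|f\|^2\ \text{ for }f\in E(a).\qquad\textbf{[4]}$$

Since $B\le I$, we have $\sum_{y\ne x}w_t(x,y)\le\mu(x)$. In the rest of this section, edges and connectedness refer to $w_t$.

A nonempty set $S$ is a *cluster* if it has the following two properties:

- its boundary is small: $\langle1_S,B1_S\rangle\le\alpha\mu(S)$;
- its *internal gap* is at least $1/10$: for every $f$ of mean zero on $S$,
$$\sum_{\{x,y\}\subset S}w_t(x,y)(f(x)-f(y))^2\ge\tfrac1{10}\|f1_S\|^2.$$

Given $p$ disjoint clusters, let $G:\mathbb R^p\to L^2(X,\mu)$ be the isometry whose columns are their normalized indicators. The inequality $(y-y')^2\le2y^2+2y'^2$ gives

$$G^*BG\le2\alpha I.\qquad\textbf{[5]}$$

Let $W$ be the set of points outside the clusters, and let $B_W$ be the compression of $B$ to $L^2(W)$. We use four functions of $B_W$, each extended by zero outside $W$:

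- the spectral projection $\Pi_0$ for $[0,\beta]$, of rank $r$;
- the cutoff $F$ from $\beta$ to $2\beta$, with $\rho=\operatorname{tr}F^2$;
- the spectral projection $\Pi$ for $[0,0.9]$, of rank $u$;
- the cutoff $Z$ from $0.9$ to $0.95$, with $\tau=\operatorname{tr}Z^2$.

Then $r\le\rho\le u\le\tau$, and $F$ and $Z$ are fast. We will show that many new clusters can be found whenever $\rho$ is close to $u$.

**Concentration of the Diffusion Map.** Consider the truncated diffusion map $\Phi(x)=F(1_x/\mu(x))$, which vanishes outside $W$ and satisfies $\langle\Phi(x),f\rangle=Ff(x)$. The diagonal entries of $F^2$ define a measure $\nu(x)=\mu(x)\|\Phi(x)\|^2$ of mass $\rho$. Those of $\Pi-F^2$ define a nonnegative measure $\nu'$ of mass $u-\rho$.

For $x,z$ in the support of $\nu$, let $c(x,z)$ be the cosine of the angle between $\Phi(x)$ and $\Phi(z)$. Since $\|F\|\le1$,

$$\sum_x\nu(x)\,c(x,z)^2\le1.\qquad\textbf{[6]}$$

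For $\Phi(z)\neq0$, define the relative ball

$$\mathcal N_\theta(z)=\{x:\|\Phi(x)-\Phi(z)\|\le\theta\|\Phi(z)\|\}.$$

On $\mathcal N_{5\theta}(z)$ we have $c(x,z)^2\ge1-25\theta^2$. Hence Eq. **6** gives

$$\nu(\mathcal N_{5\theta}(z))\le(1-25\theta^2)^{-1}.\qquad\textbf{[7]}$$

Call $z$ *good* if $\nu(\mathcal N_\theta(z))\ge1-\theta^2$ and $\nu'(\mathcal N_{5\theta}(z))\le\theta^2$.

**Lemma 2.** *If $\rho\ge(1-6\varepsilon)u>0$, then the good points have $\nu$-measure at least $\rho/2$.*

The idea is that a nonlinear function of the diffusion coordinates still has low energy, so it must lie mostly in the range of $\Pi$. That range has hardly more dimensions than the coordinates already use. This parallels Freiman's observation that a set with very small doubling is nearly a coset of a subgroup.

*Proof.* For nonzero $v=\Phi(x)$ and $v'=\Phi(y)$, put

$$h(x,y)=\frac{\|v\|\|v'\|+\langle v,v'\rangle}{\|v\|^2+\|v'\|^2}=\frac{1+c(x,y)}2\,\operatorname{sech}\Big(\log\frac{\|v\|}{\|v'\|}\Big).$$

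The function sech is positive definite. Hence $h$ is a positive semi-definite kernel with values in $[0,1]$ and unit diagonal. Also,

$$1-h=\frac{\|v-v'\|^2+(\|v\|-\|v'\|)^2}{2(\|v\|^2+\|v'\|^2)}.\qquad\textbf{[8]}$$

Let $K$ be the integral operator on $L^2(W)$ with kernel $K(x,y)=\langle\Phi(x),\Phi(y)\rangle h(x,y)$, taken to be zero if either vector vanishes. By the Schur product theorem, $K\ge0$, and $\operatorname{tr}K=\rho$. By Eq. **8**,

$$K(x,x)+K(y,y)-2K(x,y)=\|v-v'\|^2+2\langle v,v'\rangle(1-h)\le2\|v-v'\|^2.$$

The final bound also holds if $v$ or $v'$ is zero. Summing it over the edges with the nonnegative weights $w_t$ gives

$$\operatorname{tr}(B_WK)\le2\operatorname{tr}(B_WF^2)\le4\beta\rho.$$

On $L^2(W)$ we have $B_W\ge0.9(I-\Pi)$, so $\operatorname{tr}(\Pi K)\ge(1-5\beta)\rho$. By the Cauchy–Schwarz inequality,

$$\sum_{x,z}\nu(x)\nu(z)\,c^2h^2=\operatorname{tr}K^2\ge\frac{(\operatorname{tr}\Pi K)^2}{u}\ge(1-7\varepsilon)\rho.$$

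Therefore $\Delta(z)=1-\sum_x\nu(x)c(x,z)^2h(x,z)^2$, which is nonnegative by Eq. **6**, has mean at most $7\varepsilon$ under $\nu/\rho$.

By Eq. **6** again, for each $x$ the set of $z$ with $x\in\mathcal N_{5\theta}(z)$ has $\nu$-measure at most $(1-25\theta^2)^{-1}$. So the mean of $\nu'(\mathcal N_{5\theta}(z))$ is at most $(u-\rho)/(\rho(1-25\theta^2))\le8\varepsilon$. By Markov's inequality,

$$\Delta(z)+\nu'(\mathcal N_{5\theta}(z))\le30\varepsilon=\theta^4/10$$

on a set of $\nu$-measure at least $\rho/2$.

Fix $z$ in this set, and let $y$ be the part of the sum in Eq. **6** that comes from $\mathcal N_\theta(z)$. Outside that ball, Eq. **8** gives $h(x,z)\le1-\theta^2/10$. Hence

$$1-\Delta(z)\le y+(1-\theta^2/10)(1-y).$$

It follows that $\nu(\mathcal N_\theta(z))\ge y\ge1-\theta^2$, and $z$ is good. ∎

To *trim* a set, repeatedly delete a point $x$ whose edges to the complement of the current set have total weight greater than $2\mu(x)/3$, until no such point remains.

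**Lemma 3.** *Let $z$ be good, let $S\subset\mathcal N_{5\theta}(z)$, and put $\gamma=\theta^2+(1-\nu(S))_+$. Suppose that $\gamma$ is below a sufficiently small absolute constant. Then the trimmed set $S^\circ$ satisfies*

$$\nu(S^\circ)\ge1-O(\gamma),\qquad\langle1_{S^\circ},B1_{S^\circ}\rangle\le O(\gamma)\mu(S^\circ),$$

*and has internal gap at least $1/5$. In particular, $S^\circ$ is connected.*

*Proof.* Put $\omega=\|\Phi(z)\|$ and $g=F\Phi(z)/\omega$. Then $\|g\|\le1$ and $\langle g,Bg\rangle\le2\beta$. On $S$, both $g(x)$ and $\|\Phi(x)\|$ equal $\omega(1+O(\theta))$. Thus $1/2\le\omega^2\mu(S)\le2$. Moreover,

$$\|g1_S\|^2=\sum_{x\in S}\nu(x)c(x,z)^2\ge1-O(\gamma).$$

It follows that $\|g-\omega1_S\|^2=O(\gamma)$. Since $B\le I$, the boundary weight $\langle1_S,B1_S\rangle$ is $O(\gamma)\mu(S)$.

Deleting $x$ lowers the boundary weight by at least $\mu(x)/3$. So the deleted mass is $O(\gamma)\mu(S)$, and the two displayed bounds of the lemma follow.

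The compression of $\Pi$ to $L^2(S^\circ)$ has trace $\nu(S^\circ)+\nu'(S^\circ)\le1+O(\gamma)$. Testing $B_W\ge0.9(I-\Pi)$ on $1_{S^\circ}$ shows that its largest eigenvalue is at least $1-O(\gamma)$. Its other eigenvalues are therefore $O(\gamma)$. Consequently, all eigenvalues but one of the compression of $B$ to $L^2(S^\circ)$ are at least $0.9-O(\gamma)$.

Removing the edges that leave $S^\circ$ subtracts a diagonal operator of norm at most $2/3$. What remains is the internal Laplacian of $S^\circ$. It annihilates constants, and its other eigenvalues are at least $0.9-2/3-O(\gamma)\ge1/5$. ∎

**Extraction of the Clusters.** We compute $\Phi$ through a Johnson–Lindenstrauss sketch (19), as in ref. 20, and we grow balls from centers taken in random order, as in ref. 21. Growing them along the sparse graph avoids any nearest-neighbor search.

> **Cluster Extraction at Time $t$.** Start with no clusters, and repeat the following round.
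>
> 1. Average $\|F\xi\|^2$ and $\|Z\xi\|^2$ over $O(\ell)$ Gaussian vectors $\xi$, to obtain estimates $\hat\rho$ and $\hat\tau$. Stop if $\hat\rho\le1/2$ or $\hat\rho\le(1-5\varepsilon)\hat\tau$.
> 2. With $j=O(\ell)$ new Gaussian vectors, compute $\tilde\Phi(x)=j^{-1/2}(F\xi_1(x),\dots,F\xi_j(x))$.
> 3. Give each $y\in W$ an independent exponential clock of rate $\mu(y)\|\tilde\Phi(y)\|^2$. When the clock of an unclaimed point $y$ rings, it claims its connected component in the set of unclaimed $x\in W$ with $\|\tilde\Phi(x)-\tilde\Phi(y)\|\le3\theta\|\tilde\Phi(y)\|$.
> 4. Trim each claimed set. Keep the result as a new cluster if it is nonempty, has small boundary, and passes a power-method test that accepts internal gaps of at least $1/5$ and rejects gaps below $1/10$. Update $W$.

A round costs $n\ell^{O(1)}$ operations. In step 3, breadth-first search examines an edge only when one of its ends is claimed. In step 4, each test uses $O(\ell)$ iterations within its own set.

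With high probability, all the tests are correct and

$$|\hat\rho-\rho|\le\varepsilon(\rho+1)/10,\qquad|\hat\tau-\tau|\le\varepsilon(\tau+1)/10.\qquad\textbf{[9]}$$

Also with high probability, the sketch preserves all norms and distances within 10%, apart from an additive error caused by approximating $F$. We make that error smaller than $\theta/(200\sqrt{n\Lambda})$. For a good point $z$, this is at most $0.01\,\theta\|\Phi(z)\|$, because $\nu(\mathcal N_\theta(z))\ge1/2$ forces $\|\Phi(z)\|\ge1/(2\sqrt{n\Lambda})$.

**Proposition 1.** *With high probability, the procedure stops after $O(\ell)$ rounds, with a family of disjoint clusters for which*

$$r\le(1-4\varepsilon)\tau.\qquad\textbf{[10]}$$

*Proof.* If $\hat\rho\le1/2$, then $\rho<1$, so $r=0$. Otherwise both estimates in Eq. **9** have relative error at most $\varepsilon/3$. Stopping then implies $r\le\rho\le(1-4\varepsilon)\tau$, and continuing implies $\rho\ge(1-6\varepsilon)u>0$. So Lemma 2 applies in every round that does not stop.

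In such a round, choose a maximal set of good points whose balls $\mathcal N_\theta(z)$ are disjoint. The balls $\mathcal N_{5\theta}(z)$ around the chosen points cover all good points. By Lemma 2 and Eq. **7**, at least $\rho/4$ points are chosen.

For a chosen $z$, let $C_z$ be obtained by trimming $\mathcal N_\theta(z)$. By Lemma 3, it is connected and $\nu(C_z)\ge1-O(\theta^2)$. The accuracy of the sketch has two consequences:

- any two points of $\mathcal N_\theta(z)$ satisfy the inequality in step 3;
- if two points satisfy that inequality and one of them lies in $\mathcal N_\theta(z)$, then both lie in $\mathcal N_{5\theta}(z)$.

By Eq. **7**, with probability at least $1/2$ the first clock to ring in $\mathcal N_{5\theta}(z)$ belongs to a point $y\in C_z$. In that event no point of $C_z$ has yet been claimed, and $y$ claims a set $S$ with $C_z\subset S\subset\mathcal N_{5\theta}(z)$. Lemma 3, with $\gamma=O(\theta^2)$, shows that $S^\circ$ is kept if $\theta$ is small in terms of $\alpha$.

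By Eq. **7**, such a set $S$ cannot contain two of the sets $C_z$. Hence the expected number of new clusters is at least $\rho/8\ge u/10$.

On the other hand, Eq. **5** and the min–max principle show that at most $u$ clusters are found in this round and all later rounds together. In particular, with probability at least $1/20$ the round is *successful*, meaning that it finds at least $u/20$ clusters. By interlacing, $u$ never increases. It must fall by half within 41 successful rounds, since otherwise those rounds would find more clusters than its initial value allows. The procedure stops at the latest when $u=0$. Thus $O(\log n)$ successful rounds suffice, and Chernoff's bound completes the proof. ∎

**Counting the Remaining Dimensions.** From now on, the notation refers to the final family of clusters. For $f\in E(a)$, write

$$f=GG^*f+f1_W+e,$$

where $e$ is supported on the clusters and has mean zero on each. The internal gaps and Eq. **4** give $\|e\|^2\le10\eta\|f\|^2$. Together with Eq. **5**, this yields

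$$\|e\|\le4\sqrt\eta\,\|f\|,\qquad\|B^{1/2}(f1_W)\|\le5\sqrt\eta\,\|f\|+\sqrt{2\alpha}\,\|G^*f\|.\qquad\textbf{[11]}$$

Now $\|f1_W-\Pi_0f\|\le\beta^{-1/2}\|B^{1/2}(f1_W)\|$ and $5\sqrt{\eta/\beta}=1/4$. With $C_1=4\beta^{-1/2}$, we obtain

$$\|f\|\le C_1\|G^*f\|+2\|\Pi_0f\|\qquad\text{for }f\in E(a).\qquad\textbf{[12]}$$

In the other direction, the ranges of $G$ and $Z$ are orthogonal. By Eq. **5** and the Cauchy–Schwarz inequality, the Rayleigh quotient of $B$ on their sum is at most $0.95+2\alpha\le0.96$. Eq. **4** therefore gives

$$\|P(b)f\|\ge\|f\|/7\qquad\text{for }f\in\operatorname{Ran}G\oplus\operatorname{Ran}Z.\qquad\textbf{[13]}$$

Since $\tau\le\operatorname{rank}Z$, Eqs. **12** and **13** imply

$$N(a)\le p+r,\qquad p+\tau\le N(b).\qquad\textbf{[14]}$$

Finally, Eqs. **4** and **5** give

$$\|(I-P(b))G\|^2\le3\alpha.\qquad\textbf{[15]}$$

*Proof of Theorem 2.* Choose $\alpha\le\delta^2/3$ small, $t=\eta/\lambda_k$, and $C=100/\eta$. Then $a=\lambda_k$ and $b=C\lambda_k$. By Eqs. **10** and **14**,

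$$4\varepsilon\tau\le N(b)-N(a)\le s,\qquad k-Cs\le k-\tau\le p\le k+s.$$

Eq. **15** gives (*i*). If $s=0$, the two spaces have the same dimension $k$, so Eq. **15** also bounds the difference of their projections.

For (*ii*), put $g_S=(I+tL)^{-1}1_S$ for each cluster $S$. These functions are nonnegative, and their sum is at most 1. Hence the functions $f_S=(g_S-\frac12)_+$ have disjoint supports. By Eq. **3**,

$$\|g_S-1_S\|^2+t\langle g_S,Lg_S\rangle\le2\alpha\mu(S).$$

Truncation is 1-Lipschitz, so $\|f_S-\frac121_S\|^2\le2\alpha\mu(S)$ and $\langle f_S,Lf_S\rangle\le2\alpha\mu(S)/t$. For small $\alpha$ we have $\|f_S\|^2\ge\mu(S)/8$, and the Rayleigh quotient of $f_S$ is at most $16\alpha\lambda_k/\eta\le C\lambda_k$. ∎

## Construction of the Transform

We now fix $\alpha$ to be a sufficiently small absolute constant and take $\delta_0=\varepsilon/10$ in Lemma 1. At each scale, we construct a space of low frequencies with fast orthonormal coordinates. We then construct such coordinates on the differences between consecutive spaces.

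**Down-Sampling Without Redundancy.** Put $q=\lfloor(1-2\varepsilon)\hat\tau\rfloor$ and $d=p+q$. If $\tau<1/2$, then $q=r=0$. Otherwise $\hat\tau$ has relative error at most $0.3\varepsilon$. In both cases,

$$\lfloor(1-3\varepsilon)\tau\rfloor\le q\le(1-\varepsilon)\tau.$$

By Eq. **10** and the integrality of $r$, we have $q\ge r$ and $q\ge r+\varepsilon\tau-1$. Eq. **14** then gives

$$N(a)+\varepsilon\tau-1\le d\le N(b)-\varepsilon\tau.\qquad\textbf{[16]}$$

Draw a $q\times n$ matrix $\Omega$ as in Lemma 1, and define the fast operator

$$Tf=(G^*f,\ q^{-1/2}\Omega Zf)\in\mathbb R^p\oplus\mathbb R^q.$$

The second component is absent when $q=0$.

**Lemma 4.** *With high probability, $\|T\|\le\ell^{O(1)}$, the restriction of $T$ to $E(a)$ is stable, and $P(b)T^*$ is stable.*

*Proof.* We have $q\le(1-\varepsilon)\tau$ and $\tau\le2q+2$. So Lemma 1 shows that $q^{-1/2}Z\Omega^*$ is stable when $q\ge1$. Its range is orthogonal to that of $G$. Hence $T^*$ is stable, and so is $P(b)T^*$ by Eq. **13**.

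Let $E_0\subset E(a)$ be spanned by the right singular vectors of $G^*|_{E(a)}$ with singular value at most $1/(2C_1)$, including the kernel. By Eq. **12**,

$$\|Zf\|\ge\|\Pi_0f\|\ge\|f\|/4\qquad\text{for }f\in E_0.$$

Thus $\dim E_0\le r\le q$. When $q\ge\ell^{C_0}$ and $C_0$ is large, we also have $r\le(1-\varepsilon/2)q$. The space $ZE_0$ does not depend on $\Omega$. Applying Lemma 1 to an isometry onto this space shows that $T$ is stable on $E_0$.

Write a general $f\in E(a)$ as $f_0+f_1$, with $f_0\in E_0$ and $f_1\perp E_0$. The vectors $G^*f_0$ and $G^*f_1$ are orthogonal, so $\|f_1\|\le2C_1\|Tf\|$. Finally, $\|f_0\|\le\ell^{O(1)}(\|Tf\|+\|Tf_1\|)\le\ell^{O(1)}\|Tf\|$. ∎

**Proposition 2.** *With high probability, we obtain a fast isometry $U:\mathbb R^p\oplus\mathbb R^q\to L^2(X,\mu)$ whose range $V$ satisfies*

$$E(a/2)\subset V\subset E(2b).\qquad\textbf{[17]}$$

*If $P_V$ is the orthogonal projection onto $V$, then for $x\in\mathbb R^p$,*

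$$\langle Ux,Gx\rangle\ge0,\qquad\|Ux-Gx\|^2\le2\|(I-P_V)Gx\|^2.\qquad\textbf{[18]}$$

*Proof.* Let $\chi_a$ and $\chi_b$ be functions of $L$, with values in $[0,1]$, that pass from 1 to 0 on $[a/2,a]$ and on $[b,2b]$, respectively. We take them to be fixed cutoffs of $B_0$, so they are fast.

By Lemma 4,

$$\|f\|\le\ell^{O(1)}\big(\|Tf\|+\|(I-P(a))f\|\big)\quad\text{for every }f.$$

Thus the positive operator $T^*T+I-\chi_a$ is stable. The operator $T\chi_bT^*\ge TP(b)T^*$ is stable as well. Define the fast operators

$$R_0=\chi_b(T^*T+I-\chi_a)^{-1}T^*,\qquad R_1=\chi_bT^*(T\chi_bT^*)^{-1},\qquad R=R_0+R_1(I-TR_0).$$

Since $TR_1=I$, we have $TR=I$, so $R$ is stable. For $f\in E(a/2)$, we have $R_0Tf=f$, and hence $RTf=f$. Therefore $V=\operatorname{Ran}R$ satisfies Eq. **17**.

The projection $P_V=R(R^*R)^{-1}R^*$ is fast, and $P_VT^*=R(R^*R)^{-1}$ is a stable isomorphism onto $V$. Its first block is $P_VG$. Call its second block $Y$, and put

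$$U_1=\operatorname{pol}(P_VG),\qquad U_2=\operatorname{pol}\big((I-U_1U_1^*)Y\big),\qquad U=(U_1,U_2).$$

Both arguments of pol are stable because $P_VT^*$ is stable. So $U$ is a fast isometry onto $V$. For $x\in\mathbb R^p$,

$$\langle Ux,Gx\rangle=\langle(G^*P_VG)^{1/2}x,x\rangle\ge\|P_VGx\|^2,$$

which gives both parts of Eq. **18**. ∎

**Orthogonal Complements.** To *complete* a fast isometry $A:\mathbb R^j\to\mathbb R^{j+s}$ means to construct a fast isometry from $\mathbb R^s$ onto $(\operatorname{Ran}A)^\perp$. We use a block form of the Householder reflection (see ref. 22).

**Lemma 5.** *Let $J_1$ and $J_2$ be fast isometries between the same two spaces, with $\langle J_1x,J_2x\rangle\ge-\|x\|^2/2$ for all $x$. Then we can construct a fast orthogonal operator $Q$ with $QJ_1=J_2$.*

*Proof.* Put $Y=J_1+J_2$ and $H=I+J_2^*J_1$. The symmetric part of $H$ is at least $I/2$, so $H^{-1}=(H^*H)^{-1}H^*$ is fast. Take $Q=YH^{-1}Y^*-I$. The identity $Y^*J_1=H$ gives $QJ_1=J_2$, and the identity $Y^*Y=H+H^*$ gives $Q^*Q=I$. ∎

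Suppose that $J_1$ includes $\mathbb R^h$ as a set of coordinates of $\mathbb R^{j+s}$, that $J_2$ is the restriction of $A$ to $h$ of its coordinates, and that $QJ_1=J_2$ for a fast orthogonal $Q$. Up to the order of coordinates, $Q^*A=I_h\oplus A'$, where $A':\mathbb R^{j-h}\to\mathbb R^{j-h+s}$ is a fast isometry. Applying $Q$ to a completion of $A'$ gives a completion of $A$. We say that these $h$ coordinates have been *eliminated*.

Each elimination multiplies the cost by a polylogarithmic factor. We can therefore afford only a bounded number of them.

**Lemma 6.** *Let $A:\mathbb R^j\to\mathbb R^{j+s}$ be a fast isometry, with $j+s\le n$ and $j=O(s+1)$. Then, with high probability, $A$ can be completed in $m\ell^{O(1)}$ operations.*

*Proof.* We may assume $j>0$. Put $n'=j+s$ and $h_0=\lfloor n'/200\rfloor$.

If $h_0<\ell^{C_0}$, compute the matrix $AA^*$ to high accuracy. Dense linear algebra gives an isometry $Y$ on $\mathbb R^s$ with $\|A^*Y\|\le1/2$. Then $\operatorname{pol}((I-AA^*)Y)$ is a completion.

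Otherwise, put $h=\min(j,h_0)$. Let $J_1$ be the inclusion of the first $h$ coordinates, and let $J_2$ be the restriction of $A$ to its first $h$ coordinates. Draw an $h_0\times n'$ matrix $\Omega$. Lemma 1, applied to $I$, $J_1$, and $J_2$, gives

$$0.9\sqrt{n'}\,\|y\|\le\|\Omega^*y\|\le3\sqrt{n'}\,\|y\|,\qquad\|\Omega J_1\|,\ \|\Omega J_2\|\le4\sqrt{h_0}.$$

Let $J$ consist of the first $h$ columns of $\operatorname{pol}(\Omega^*/\sqrt{n'})$. It is a fast isometry, and $\|J^*J_1\|$ and $\|J^*J_2\|$ are at most $1/2$. By Lemma 5, we can carry $J_1$ to $J$ and then $J$ to $J_2$. This eliminates $h$ coordinates.

Each such step either finishes the construction or reduces $n'$ by a fixed proportion. Initially $n'=O(s+1)$, and $n'\ge s+1$ until the construction finishes. Hence the number of steps is bounded. ∎

**Matching Clusters Across Scales.** Consider the times $t$ and $t'=\eta t/400$, and mark the objects at time $t'$ by primes. Since $a'=4b$, Eq. **17** gives

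$$V\subset E(2b)=E(a'/2)\subset V'.$$

Thus $A=U'^*U:\mathbb R^d\to\mathbb R^{d'}$ is a fast isometry. Its codimension $s=d'-d$ may be much smaller than $d$, so Lemma 6 does not yet apply. In that situation, however, nearly all coordinates belong to clusters that persist from one scale to the other. These can be eliminated in a single step.

**Proposition 3.** *With high probability, $A$ can be completed in $m\ell^{O(1)}$ operations. Composing the completion with $U'$ gives a fast isometry from $\mathbb R^s$ onto $V'\ominus V$.*

*Proof.* Eq. **16** gives $s\ge\varepsilon(\tau+\tau')-1$. Hence $q$, $q'$, $u'$, and $|p'-p|$ are all $O(s+1)$.

*Overlaps.* Let $x\in\mathbb R^p$. By Eq. **15**, $Gx$ lies within $O(\sqrt\alpha)\|x\|$ of $P(b)Gx\in E(a')$. By Eq. **11** at time $t'$, the latter lies within $O(\sqrt\alpha)\|x\|$ of $\operatorname{Ran}G'\oplus\operatorname{Ran}\Pi'$. For the overlap matrix $M=G'^*G$, this gives

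$$0\le I-M^*M\le C_2\alpha I+G^*\Pi'G,$$

with $C_2$ independent of $\alpha$. So $I-M^*M$ has at most $u'$ eigenvalues above $C_2\alpha$, and $I-MM^*$ has at most $u'+|p'-p|$.

Each of these two matrices is therefore bounded above by $C_2\alpha I$ plus a projection of rank $O(s+1)$. Put $\delta=(C_2+1)\alpha$. Taking traces of these projections shows that all but $O(s+1)$ diagonal entries of $M^*M$ and of $MM^*$ are at least $1-\delta$. Call the corresponding clusters *regular*.

*The matching.* The squared entries of $M$ are

$$M_{S'S}^2=\frac{\mu(S\cap S')}{\mu(S)}\cdot\frac{\mu(S\cap S')}{\mu(S')}.$$

For fixed $S$, the first factors sum to at most 1. So for every regular $S$, there is an $S'$ with $\mu(S\cap S')\ge(1-\delta)\mu(S')$. Distinct sets $S$ receive distinct sets $S'$.

Suppose that this $S'$ is also regular. The clusters other than $S$ contribute at most $\delta$ to its diagonal entry, so $\mu(S\cap S')\ge(1-2\delta)\mu(S)$.

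We therefore match every pair of clusters satisfying

$$\mu(S\cap S')\ge(1-2\delta)\max(\mu(S),\mu(S')).\qquad\textbf{[19]}$$

This matching is found by tabulating the two labels of each point. It leaves only $O(s+1)$ clusters unmatched.

*Elimination.* Let $x\in\mathbb R^p$ be supported on the matched clusters, and let $x'\in\mathbb R^{p'}$ be its copy on their partners. By Eq. **19**, the matched entries of $M$ are at least $1-2\delta$. Each matched cluster has at most a fraction $2\delta$ of its mass outside its partner. By the Cauchy–Schwarz inequality, the other entries therefore contribute at most $2\delta\|x\|^2$ to $\langle Mx,x'\rangle$ in absolute value. Hence

$$\|Gx-G'x'\|^2\le8\delta\|x\|^2.$$

By Eq. **15**, $G'x'$ then lies within $O(\sqrt\alpha)\|x\|$ of $E(b)\subset V'$. The second part of Eq. **18** at time $t'$ shows that $\|U'x'-Gx\|=O(\sqrt\alpha)\|x\|$. The first part of Eq. **18** at time $t$ now gives

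$$\langle Ax,x'\rangle=\langle Ux,U'x'\rangle\ge\langle Ux,Gx\rangle-O(\sqrt\alpha)\|x\|^2\ge-\tfrac12\|x\|^2.$$

Lemma 5, with $J_1x=x'$ and $J_2x=Ax$, eliminates all the matched coordinates. What remains is a fast isometry of codimension $s$ whose domain has dimension $q+O(s+1)=O(s+1)$. Lemma 6 completes it. ∎

**Assembling the Scales.** We can now prove Theorem 1. Choose times $t_i=t_0(\eta/400)^i$ for $0\le i\le i_*$, and let $a_i=\eta/t_i$. We may arrange that

$$a_1<(n\Lambda)^{-2},\qquad a_{i_*}\ge4n\Lambda^2,\qquad i_*=O(\ell).$$

Propositions 1 and 2 give nested spaces $V_i$ with

$$E(a_i/2)\subset V_i\subset E(200a_i/\eta).$$

The first space consists of the constants, and the last is all of $L^2(X,\mu)$.

Let $\psi_1$ be the normalized constant, with $\tilde\lambda_1=0$. For $1\le i\le i_*$, Proposition 3 gives a fast isometry onto $V_i\ominus V_{i-1}$. Take its columns as the next basis functions, and assign to each of them the value $\tilde\lambda_k=a_i$. The result is an orthonormal basis.

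The span in Eq. **1** equals $V_i$ when $a_i\le\lambda<a_{i+1}$. It equals $V_0$ when $\lambda<a_0$, and it is the whole space when $\lambda\ge a_{i_*}$. In every case, Eq. **1** holds with $\kappa=800/\eta$.

Each block of the basis is built from only two consecutive scales, so the depth of nesting does not grow with the number of scales. The transform and its inverse thus consist of $O(\ell)$ fast blocks, and the preparation costs $m\ell^{O(1)}$ operations. We abort the preparation if it exceeds this budget. There are $O(\ell^2)$ steps that are required to succeed with high probability, so the total failure probability can be made smaller than $0.01$. ∎

## Summary

We have shown that the Laplacian of any finite connected graph with symmetric nonnegative weights can be diagonalized, up to an absolute constant factor, by an orthogonal transform that is constructed by a randomized algorithm and applied in nearly linear time. This yields every eigenvalue within a constant factor, and it represents all diffusion distances up to a constant change of time. The underlying geometric fact is that a range of frequencies containing few eigenvalues forces most of the lower spectrum to come from clusters.

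The result has limitations. The constant $\kappa$ and the powers of the logarithm are very large, and we make no claim of practical efficiency. The basis functions are band-limited, but we do not show that they are localized on the graph. We also do not know whether $\kappa$ can be taken arbitrarily close to 1, since the clustering argument needs a wide gap.
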